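# The Optimal Ratio for Decentralized DR-Submodular Maximization without Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Frank-Wolfe methods reach the ratio $1-1/e$ for monotone DR-submodular maximization by relaying gradient information across the network. The gossip method of Gao, Xu and Vucetic passes each gradient over one hop only, and its known guarantee has an additive error that does not vanish. We determine what can be achieved under this restriction on every network. The optimal ratio is $1-e^{-1/\gamma}$, where $\gamma$ is the fractional domination number of the network. A reweighted gossip method attains it for arbitrarily heterogeneous workers, and the original method attains it on regular graphs. For a budget of $r$ out of $d$ items on a fixed network, $\mathcal O(r\log d)$ relayed bits suffice to approach this ratio. Any constant improvement requires $\Omega(\sqrt{rd})$ relayed bits or more than $2^r$ queries, even if every worker can query its neighbors' functions directly. The proof rests on a new lower bound for set disjointness in which the players' views overlap arbitrarily.

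## 1 Introduction

Continuous DR-submodular functions model diminishing returns in recommendation and resource allocation. When the data are held by $K$ workers on a network, the problem is

$$\mathrm{OPT}=\max_{x\in\Omega} f(x),\qquad f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x). \tag{1}$$

Here $\Omega\subseteq[0,1]^d$ is compact and convex, and worker $k$ holds the monotone DR-submodular function $f^{(k)}$.

[Gao *et al.*, 2021] gave two Frank-Wolfe methods for Eq. (1). DeSVRFW-gt tracks the average gradient and reaches $(1-1/e)\mathrm{OPT}-\epsilon$. In DeSVRFW-gp, each worker averages only its neighbors' gradients and then chooses a vertex of $\Omega$. The bound proved for this second method loses a constant additive term, which can exceed $\mathrm{OPT}$.

The two methods move very different amounts of information. Under tracking, every gradient eventually reaches every worker. Under gossip, a worker learns about its non-neighbors only through the vertices that have been chosen. For a budget of $r$ items, a vertex takes $\mathcal O(r\log d)$ bits, whereas a gradient has $d$ entries. This suggests a question: *What is the best approximation ratio when gradients travel one hop and only a little information travels farther?*

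We show that the answer is $1-e^{-1/\gamma}$, where $\gamma$ is the fractional domination number. The spectral gap, which governs the existing bounds, does not determine it. The optimal ratio is $1-1/e$ on a star, which mixes slowly, and $\mathcal O(1/K)$ on a bounded-degree expander. Table 1 compares the guarantees. Our contributions are as follows.

- We prove a multiplicative guarantee for DeSVRFW-gp with no assumption on heterogeneity. Changing two sets of weights raises it to $1-e^{-1/\gamma}$.
- We prove that this ratio is optimal on every network. The lower bound allows arbitrary randomized protocols and any number of rounds. It also holds for set functions.
- We prove an $\Omega(\sqrt d)$ bound for set disjointness with overlapping views. The self-contained proof also recovers the number-on-forehead bound of [Sherstov, 2014] for any fixed number of players.

| Method | Guarantee | Information passed beyond one hop |
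|---|---|---|
| Tracking [Xie *et al.*, 2019; Gao *et al.*, 2021] | $(1-1/e)\mathrm{OPT}-\epsilon$ | $\mathcal O(d)$ reals per worker and round |
| Gossip [Gao *et al.*, 2021] | $(1-1/e)\mathrm{OPT}-\epsilon-\text{constant}$ | one vertex per worker and round |
| Reweighted gossip (Theorem 1) | $(1-e^{-1/\gamma})\mathrm{OPT}-\epsilon$ | one vertex per worker and round |
| Any protocol with $2^r$ queries (Theorem 2) | at most $(1-e^{-1/\gamma}+\epsilon)\mathrm{OPT}$ | $c\sqrt{rd}$ bits in total |

Table 1: Guarantees and relayed information.

## 2 Related Work

**Continuous DR-submodular maximization.** Continuous greedy attains $1-1/e$ [Calinescu *et al.*, 2011]. With an $\alpha$-approximate linear step it attains $1-e^{-\alpha}$ [Bian *et al.*, 2017], and our upper bound uses that recursion. Improving on $1-1/e$ takes superpolynomially many queries [Nemhauser and Wolsey, 1978]. Our hard functions hide their optimum in the manner of the symmetry-gap constructions of [Vondrák, 2013].

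**Decentralized optimization.** The methods of [Mokhtari *et al.*, 2018; Xie *et al.*, 2019], and online methods such as [Wan *et al.*, 2026], propagate dense vectors through the network. The closest later work on sending only vertices is the federated continuous greedy method of [Rafiey, 2024]. Its guarantee loses an additive heterogeneity term, as does the robust version of [Tran *et al.*, 2026]. Those bounds are better than ours on nearly homogeneous data, but can be vacuous in general.

Graph parameters also appear in [Gharesifard and Smith, 2018; Grimsman *et al.*, 2019], where agents share an objective and see only some of the earlier decisions. In our setting the decisions may be public, and it is the objective that is partly hidden. The communication bounds of [Assadi and Khanna, 2018] concern a partition of the items among the workers.

**Set disjointness.** When the players have disjoint inputs, promise disjointness needs linear communication [Alon *et al.*, 1999; Chakrabarti *et al.*, 2003]. When each player sees all inputs but one, polynomial bounds were proved by [Lee and Shraibman, 2009; Chattopadhyay and Ada, 2008]. The square-root bound is due to [Sherstov, 2014] and was simplified by [Rao and Yehudayoff, 2015]. The first group of results does not allow overlapping views. The second allows items that belong to all sets but one, which would destroy our approximation gap.

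We borrow repeated Cauchy-Schwarz from [Babai *et al.*, 1992] and the passage from protocols to polynomials from [Razborov, 2003]. The use of a polynomial with many zeros to obtain exponentially small success probabilities comes from [Klauck *et al.*, 2007]. The new ingredient is a bound for signed and complex input distributions (Lemmas 1 and 2).

## 3 Preliminaries

**Definition 1.** ***(Monotone DR-submodular function)*** *A differentiable $g:[0,1]^d\to\mathbb R_+$ is monotone DR-submodular if $\nabla g(x)\ge\nabla g(y)\ge0$ whenever $x\le y$, with all inequalities taken coordinatewise.*

Such a function is concave along nonnegative directions. Hence, for all $x,x^*\in[0,1]^d$,

$$\langle\nabla g(x),x^*\rangle\ge g(x\vee x^*)-g(x)\ge g(x^*)-g(x). \tag{2}$$

The *view* $\mathcal N_k\subseteq[K]$ of worker $k$ consists of $k$ and its neighbors. For a vector $x$ and an index set $S$, write $x(S)=\sum_{i\in S}x_i$.

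**Definition 2.** ***(Fractional domination number)*** *$\gamma$ is the minimum of $\sum_kz_k$ over all $z\ge0$ such that $\sum_{k:j\in\mathcal N_k}z_k\ge1$ for every $j$.*

By linear programming duality, there are probability vectors $p^*$ and $\pi$ on $[K]$ with

$$\sum_{k:j\in\mathcal N_k}p^*_k\ge\frac1\gamma\quad\forall j,\qquad\qquad \pi(\mathcal N_k)\le\frac1\gamma\quad\forall k. \tag{3}$$

**Assumption 1.** *The mixing matrix $W=[w_{kj}]$ is nonnegative, symmetric, doubly stochastic and supported on the network. It satisfies $\|W-\frac1K\mathbf 1\mathbf 1^T\|_2\le1-\rho$ for some $\rho\in(0,1]$.*

**Assumption 2.** *Every $f^{(k)}$ is monotone DR-submodular. For some $\ell_q$ norm $\|\cdot\|$ with dual $\|\cdot\|_*$, we have $\|x\|\le R$ on $\Omega$ and $\|\nabla f^{(k)}(x)-\nabla f^{(k)}(y)\|_*\le L\|x-y\|$ on $[0,1]^d$.*

The next definition makes one-hop information free and charges for everything else.

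**Definition 3.** ***(One-hop protocol)*** *In a $(B,Q)$-protocol, the workers know the network and $\Omega$ and share a random string.*

- *Worker $k$ may make $Q$ private, adaptive queries $(j,x)\in\mathcal N_k\times[0,1]^d$. Each returns $f^{(j)}(x)$ and $\nabla f^{(j)}(x)$.*
- *The workers write at most $B$ bits in total on a public board. The board and the random string determine who writes next and when writing stops.*
- *Each worker then outputs a point of $\Omega$ at no cost. The value of the run is the maximum of $f$ over the convex hull of the outputs.*

A neighbor can use its own queries to reproduce any message that a worker computes from its function and the board. Only information derived from other workers' functions needs the board. The value of a run is at least that of each worker's output, and at least that of their average.

## 4 Decentralized Frank-Wolfe without Gradient Tracking

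### 4.1 Reweighted Gossip-based Frank-Wolfe Method

Algorithm 1 takes a probability vector $p$ and weights $a_{kj}\in[0,1]$ that vanish for $j\notin\mathcal N_k$. Worker $k$ gives weight $a_{kj}$ to the gradient of worker $j$, and controls a share $p_k$ of each step.

**Algorithm 1** Reweighted gossip Frank-Wolfe

Set $x_1^{(k)}=0$. For $t=1,\dots,T$, every worker $k$ does the following.

1. Compute an estimate $v_t^{(k)}$ of $\nabla f^{(k)}(x_t^{(k)}\wedge\mathbf 1)$.
2. Set $y_t^{(k)}=\sum_{j}a_{kj}v_t^{(j)}$.
3. Choose an extreme point $u_t^{(k)}\in\arg\max_{u\in\Omega}\langle y_t^{(k)},u\rangle$.
4. Set $x_{t+1}^{(k)}=\sum_{j}w_{kj}x_t^{(j)}+\frac{Kp_k}{T}u_t^{(k)}$.

Write $\bar x_t=\frac1K\sum_kx_t^{(k)}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let each gradient estimate have expected error at most $\delta$ in $\|\cdot\|_*$. Put $\alpha=\min_j\sum_kp_ka_{kj}$. Then $\bar x_{T+1}\in\Omega$ and*

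$$\mathbb E f(\bar x_{T+1})\ge(1-e^{-\alpha})\mathrm{OPT}-2R\delta-\frac{LR^2}{T}\Big(\frac12+\frac{2\sqrt K}{\rho}\Big). \tag{4}$$

*In particular, taking $p=p^*$ and $a_{kj}=1$ for all $j\in\mathcal N_k$ gives the ratio $1-e^{-1/\gamma}$.*

**Remark 1.** DeSVRFW-gp, started at the origin, is the case $p_k=1/K$ and $a_{kj}=w_{kj}/w_{\max}$, where $w_{\max}$ is the largest entry of $W$. Its ratio is therefore at least $1-e^{-1/(Kw_{\max})}$. On an $m$-regular graph, the weights used by [Gao *et al.*, 2021] all equal $1/(m+1)$, so $Kw_{\max}=\gamma$.

**Remark 2.** Reweighting preserves the rates of that paper on a fixed network. Take the Euclidean norm, and suppose that the sampled gradients are unbiased, have bounded variance and are Lipschitz in mean square. By Eq. (6) below, each local iterate moves by $\mathcal O(1/T)$ per round. The estimator of [Fang *et al.*, 2018], with a first batch of size $T^2$ and later batches of size $T$, then has $\delta=\mathcal O(1/T)$. Error $\epsilon$ costs $\mathcal O(1/\epsilon)$ rounds and $\mathcal O(1/\epsilon^2)$ samples.

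### 4.2 Optimality among All One-Hop Protocols

Consider the budget constraint $\Omega_r=\{x\in[0,1]^d:\sum_ix_i\le r\}$, which has at most $(ed/r)^r$ vertices. With exact gradients, Algorithm 1 is a one-hop protocol. The workers post their vertices, these determine all the iterates, and worker $k$ obtains each $v_t^{(j)}$ by a query. The cost is

$$B=KT\lceil r\log_2(ed/r)\rceil,\qquad Q=KT. \tag{5}$$

Our main result is that much larger budgets give no better ratio.

**Theorem 2.** *For every network and every $\epsilon\in(0,1)$ there is $c>0$ with the following property. For all integers $1\le r\le cd$ and every $(c\sqrt{rd},\,2^r)$-protocol on $\Omega_r$, there is an instance on which the expected value of the protocol is at most*

$$(1-e^{-1/\gamma}+\epsilon)\,\mathrm{OPT}.$$

*The instance has $\mathrm{OPT}\in[1/2,1]$ and satisfies Assumption 2 in the $\ell_1$ norm with $LR^2\le1/c$.*

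**Remark 3.** On instances with these parameters, Theorem 1 gives the ratio $1-e^{-1/\gamma}-\epsilon$ with $T$ independent of $r$ and $d$. Take $r=\lceil\log^2d\rceil$. By Eq. (5), every fixed ratio below $1-e^{-1/\gamma}$ costs $\mathcal O(\log^3d)$ bits. Every fixed ratio above it costs $\Omega(\sqrt d)$ bits or superpolynomially many queries.

For set functions, the threshold is attained exactly.

**Corollary 1.** *Consider nonnegative monotone submodular set functions with value queries and the constraint $|S|\le r$. With $r\lceil\log_2d\rceil$ bits, one can attain the expected ratio $1-e^{-1/\gamma}$ using $\mathcal O(Krd)$ queries, and the expected ratio $1/\gamma$ using unlimited queries. For $r\le cd$, no protocol with $c\sqrt{rd}$ bits improves the first ratio by more than $\epsilon$ using $2^r$ queries, or the second by more than $\epsilon$ using unlimited queries.*

Behind these results is a communication problem. Identify subsets of $[K]$ with columns in $\{0,1\}^K$, and let

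$$\Delta=\{S: S\subseteq\mathcal N_k\text{ for some }k\}.$$

If $\gamma>1$, the all-ones column $\mathbf 1$ is not in $\Delta$.

**Theorem 3.** *Fix a network with $\gamma>1$. Worker $k$ sees the rows of $X\in\{0,1\}^{K\times d}$ indexed by $\mathcal N_k$. Every column is promised to lie in $\Delta$, except that one column may equal $\mathbf 1$. Deciding whether there is such a column, with error probability at most $1/10$, requires $\Omega(\sqrt d)$ bits on the board.*

**Remark 4.** The proofs use only that the views are nonempty and cover $[K]$. The results therefore hold when gradients may travel $h$ hops, with balls of radius $h$ as views. For singleton views, they show that federated continuous greedy [Rafiey, 2024], with equal weights and full participation, has the optimal ratio $1-e^{-1/K}$. The views $[K]\setminus\{k\}$ give number-on-forehead disjointness.

## 5 Main Proof

We first prove Theorem 1. For the lower bounds, we construct a distribution in which each column equals $\mathbf 1$ with probability $\theta$. We show that the acceptance probability of a short protocol stays controlled for *complex* $\theta$, on a disc whose radius does not depend on $d$. This makes the all-ones columns hard to find. We then hide the optimum in those columns.

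### 5.1 Proof of Theorem 1

Since $W$ is doubly stochastic, $\bar x_{t+1}=\bar x_t+\bar u_t/T$, where $\bar u_t=\sum_kp_ku_t^{(k)}\in\Omega$. Thus $\bar x_t\in[0,1]^d$ and $\bar x_{T+1}\in\Omega$. Unrolling Step 4 gives

$$x_t^{(k)}-\bar x_t=\frac KT\sum_{s<t}\sum_l\Big((W^{t-1-s})_{kl}-\frac1K\Big)p_lu_s^{(l)}.$$

Assumption 1 implies $\sum_k|(W^n)_{kl}-1/K|\le\sqrt K(1-\rho)^n$. Therefore

$$\frac1K\sum_k\|x_t^{(k)}-\bar x_t\|\le\frac{R\sqrt K}{\rho T}. \tag{6}$$

Let $g_j=\nabla f^{(j)}(\bar x_t)$ and $E_t=\frac1K\sum_j\|v_t^{(j)}-g_j\|_*$. Clipping at $\mathbf 1$ does not increase the distance to $\bar x_t$, so $\mathbb EE_t\le\delta+LR\sqrt K/(\rho T)$.

Let $x^*$ be optimal. The $g_j$ and the points of $\Omega$ are nonnegative. Together with Step 3, this gives

$$\sum_j\langle g_j,u_t^{(k)}\rangle\ge\sum_ja_{kj}\langle g_j,u_t^{(k)}\rangle\ge\sum_ja_{kj}\langle g_j,x^*\rangle-2RKE_t.$$

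Multiply by $p_k/K$, sum over $k$ and apply Eq. (2):

$$\langle\nabla f(\bar x_t),\bar u_t\rangle\ge\alpha\big(\mathrm{OPT}-f(\bar x_t)\big)-2RE_t.$$

Smoothness now yields

$$\mathrm{OPT}-f(\bar x_{t+1})\le\Big(1-\frac\alpha T\Big)\big(\mathrm{OPT}-f(\bar x_t)\big)+\frac{2RE_t}{T}+\frac{LR^2}{2T^2}.$$

Taking expectations and iterating from $f(0)\ge0$ proves Eq. (4). The last claim follows from Eq. (3). ∎

### 5.2 Signed and Complex Input Distributions

For the induction, we allow any finite row set $J$ and any views $\mathcal N_1,\dots,\mathcal N_K\subseteq J$, with $\Delta$ defined as before. A *cylinder product* is a function $\chi=\prod_{k=1}^K\chi_k$ on $\{0,1\}^{J\times d}$, where $\chi_k$ is complex valued, satisfies $|\chi_k|\le1$, and depends only on the rows in $\mathcal N_k$.

Write $X^i$ for column $i$ of $X$. For complex functions $m_1,\dots,m_d$ on $\{0,1\}^J$, put

$$\langle\otimes_im_i,\chi\rangle=\sum_X\chi(X)\prod_{i=1}^dm_i(X^i).$$

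Let $U$ be the uniform distribution on $\{0,1\}^J$, and let $\psi_S(\sigma)=(-1)^{|S\cap\sigma|}$.

**Lemma 1.** *Let $\mu$ be a probability distribution on $\{0,1\}^J$ that is positive on $\Delta$. There is $\zeta>0$ such that $|\langle\otimes_im_i,\chi\rangle|\le1$ for every $d$ and every cylinder product $\chi$, provided each $m_i$ is a convex combination of functions of the following types:*

- *(P) probability distributions;*
- *(R) real functions $m$ with sum $1$ and $\|m-\mu\|_\infty\le\zeta$;*
- *(C) functions $U\cdot(1+\omega\psi_S)$ with $S\ne\emptyset$, $S\notin\Delta$, $\omega\in\mathbb C$ and $|\omega|\le3^{-K}$.*

Functions of type (R) may be negative outside $\Delta$. This will let us cancel the columns that the promise forbids.

*Proof.* We use induction on $K$, over all choices of $J$, the views and $\mu$. For $K=0$ we have $\chi=1$, and all three types have sum $1$.

Let $K\ge1$. By multilinearity, we may assume that each $m_i$ is of one of the three types. Write a column as $(y,z)$, where $y$ is its part in $\mathcal N_K$, and let $q_m(y)=\sum_zm(y,z)$.

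The marginal $q_m$ is a probability distribution for each type. This is clear for (P). For (C) it is uniform, because $S\not\subseteq\mathcal N_K$. For (R) it is strictly positive once $\zeta$ is small, because $q_\mu(y)\ge\mu(y,0)>0$. Define

$$m'(y,z,z')=\frac{m(y,z)\,\overline{m(y,z')}}{q_m(y)}.$$

The denominator can vanish only for type (P). In that case the numerator vanishes too, and we set $m'=0$.

The function $m'$ has row set $J'$, obtained from $J$ by duplicating every row outside $\mathcal N_K$. For $k<K$, let $\mathcal N'_k$ consist of all copies of the rows in $\mathcal N_k$. These $K-1$ views define a family $\Delta'$ and a cylinder product

$$\chi'(Y,Z,Z')=\prod_{k<K}\chi_k(Y,Z)\,\overline{\chi_k(Y,Z')}.$$

Put $q(Y)=\prod_iq_{m_i}(Y^i)$ and

$$A(Y)=\sum_Z\prod_im_i(Y^i,Z^i)\prod_{k<K}\chi_k(Y,Z).$$

Then $q$ is a probability distribution, and $A$ vanishes wherever $q$ does. By Cauchy-Schwarz,

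$$|\langle\otimes_im_i,\chi\rangle|^2=\Big|\sum_Y\chi_K(Y)A(Y)\Big|^2\le\sum_{Y:q(Y)>0}\frac{|A(Y)|^2}{q(Y)}=\langle\otimes_im'_i,\chi'\rangle. \tag{7}$$

The distribution $\mu'$ is positive on $\Delta'$. Indeed, if $(y,z,z')$ is supported in $\mathcal N'_k$, then both $(y,z)$ and $(y,z')$ are supported in $\mathcal N_k$. The induction hypothesis for $\mu'$ thus supplies a radius $\zeta'$. It remains to check that it applies to each $m_i'$.

If $m$ has type (P), so does $m'$.

If $m$ has type (R), then $m'$ is real with sum $\sum_yq_m(y)=1$. The map $m\mapsto m'$ is continuous at $\mu$. Hence $\|m'-\mu'\|_\infty\le\zeta'$ for a small enough $\zeta$, which does not depend on $d$.

If $m$ has type (C), let $S'$ be $S$ with its rows outside $\mathcal N_K$ replaced by their duplicates. Let $U'$ be uniform on $\{0,1\}^{J'}$. Then $m'=U'(1+\omega\psi_S)(1+\bar\omega\psi_{S'})$, which is the average of

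$$U'(1+3\omega\psi_S),\qquad U'(1+3\bar\omega\psi_{S'}),\qquad U'(1+3|\omega|^2\psi_{S\triangle S'}).$$

If $S$ or $S'$ were contained in $\mathcal N'_k$, then $S$ would be contained in $\mathcal N_k$. So the first two functions have type (C) for $K-1$ views. The third has type (P), because $S\ne S'$ and $3|\omega|^2\le1$.

The right-hand side of Eq. (7) is therefore at most $1$. ∎

From now on $J=[K]$.

**Lemma 2.** *Suppose $\gamma>1$. There are real functions $\mu,\nu$ on $\{0,1\}^K$ and a number $\theta_0>0$, depending only on the views, such that $\mu_\theta=\mu+\theta\nu$ has the following properties.*

1. *It vanishes outside $\Delta\cup\{\mathbf 1\}$, and $\mu_\theta(\mathbf 1)=\theta$.*
2. *It is a probability distribution for $0\le\theta\le\theta_0$.*
3. *For all complex $\theta$ with $|\theta|\le\theta_0$, all $d$ and all cylinder products $\chi$, we have $|\langle\mu_\theta^{\otimes d},\chi\rangle|\le1$.*

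*Proof.* Let $\mu$ be uniform on $\Delta$. Writing $\delta_A$ for the point mass at $A$, put

$$\nu=\delta_{\mathbf 1}-\sum_{S\in\Delta}\sum_{A\subseteq S}(-1)^{|S\setminus A|}\delta_A.$$

Property 1 holds because $\Delta$ is closed under subsets and does not contain $\mathbf 1$.

The sum $\sum_{A:I\subseteq A\subseteq S}(-1)^{|S\setminus A|}$ equals $1$ if $I=S$ and $0$ otherwise. Consequently $\sum_{\sigma\supseteq I}\nu(\sigma)=0$ for every $I\in\Delta$. The case $I=\emptyset$ shows that $\nu$ has sum zero, which gives Property 2 for small $\theta_0$.

Expanding $\psi_S(\sigma)=\prod_{j\in S}(1-2\sigma_j)$, the same identities show that $\hat\nu_S=\sum_\sigma\nu(\sigma)\psi_S(\sigma)$ vanishes for all $S\in\Delta$. Fourier inversion gives $\nu=U\sum_{S\notin\Delta}\hat\nu_S\psi_S$.

Let $n=2^K-|\Delta|$. For any $\beta\in(0,1)$,

$$\mu_\theta=(1-\beta)\,\frac{\mu-\beta U}{1-\beta}+\frac\beta n\sum_{S\notin\Delta}U\cdot\Big(1+\frac{n\theta\hat\nu_S}{\beta}\psi_S\Big).$$

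Choose $\beta$ so small that $(\mu-\beta U)/(1-\beta)$ has type (R). Then choose $\theta_0$ so small that every summand has type (C) for $|\theta|\le\theta_0$. Lemma 1 gives Property 3. ∎

### 5.3 Finding All-Ones Columns

We use V. A. Markov's inequality in the following form [Borwein and Erdélyi, 1995]. If $H$ is a real polynomial of degree at most $b$, then for $1\le n\le b$,

$$\max_{[0,1]}|H^{(n)}|\le\frac{2^nb^{2n}}{1\cdot3\cdots(2n-1)}\max_{[0,1]}|H|. \tag{8}$$

**Lemma 3.** *Suppose $\gamma>1$. Consider a randomized protocol in which worker $k$ sees the rows $\mathcal N_k$ of $X$, at most $b$ bits are written, and the board and random string determine acceptance. Let $P(\theta)=\sum_nc_n\theta^n$ be its acceptance probability for $X\sim\mu_\theta^{\otimes d}$. If $1\le t\le b$ are integers, $\theta\ge0$, and*

$$\lambda=\frac{15b^2\theta}{t^2\theta_0}\le\frac12,$$

*then $\sum_{n\ge t}|c_n|\theta^n\le4\lambda^t$.*

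*Proof.* Fix the random string. A given final board occurs exactly when every worker, at each of its turns, writes the bit that this board shows. Its indicator is therefore a cylinder product. There are at most $2^b$ final boards. Applying Lemma 2 and averaging over the random string, we get $|P(\theta)|\le2^b$ on the complex disc $|\theta|\le\theta_0$.

Put $h_n=c_n(\theta_0/2)^n$. Cauchy's estimate gives $|h_n|\le2^{b-n}$. On $[0,1]$, the polynomial $H(s)=\sum_{n\le b}h_ns^n$ thus differs from the probability $P(\theta_0s/2)$ by at most $1$. So $|H|\le2$ there.

For $t\le n\le b$, Eq. (8) gives

$$|h_n|=\frac{|H^{(n)}(0)|}{n!}\le\frac{2(2b)^{2n}}{(2n)!}\le2\Big(\frac{eb}{n}\Big)^{2n}\le2\Big(\frac{eb}{t}\Big)^{2n}.$$

The final bound also holds for $n>b$, where $|h_n|\le1$. Since $2e^2<15$, we obtain $|c_n|\theta^n\le2\lambda^n$ for all $n\ge t$. Summing the geometric series finishes the proof. ∎

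*Proof of Theorem 3.* Consider a protocol with at most $b\ge1$ bits, and let $d\ge1/\theta_0$. Under $\mu_0^{\otimes d}$ there is no all-ones column, so $P(0)\le0.1$. Under $\mu_{1/d}^{\otimes d}$ there is exactly one with probability $(1-1/d)^{d-1}\ge1/e$. Hence $P(1/d)\ge0.9/e>0.3$. Lemma 3 with $t=1$ and $\theta=1/d$ forces $\lambda\ge1/20$, that is, $b^2\ge\theta_0d/300$. ∎

### 5.4 Hiding the Optimum

Fix $\eta=\epsilon/5$ and $M=\ln(1/\eta)>1$. Let $\kappa$ be the $C^1$ function with $\kappa(0)=0$ whose derivative is $1$ on $[0,1-2\eta]$, is $0$ on $[1-\eta,\infty)$, and is linear in between. On $\mathbb R_+^2$ define

$$\Phi(s,z)=\kappa\big(1-e^{-s}h(z)\big),\qquad h(z)=\begin{cases}e^{-z},&z\le\eta,\\ e^{-\eta}\max\{1+\eta-z,0\},&z>\eta.\end{cases}$$

**Lemma 4.** *The function $\Phi$ is monotone DR-submodular with an $\mathcal O(1/\eta)$-Lipschitz gradient, and $\max\Phi=\Phi(0,1)=1-3\eta/2$. If $z\le\eta$ or $s+z\ge M$, then $\Phi$ has the same value and gradient at $(s,z)$ as $\kappa(1-e^{-s-z})$.*

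*Proof.* For $z\ge1$ we have $h(z)<\eta$. There $\Phi$ equals $\max\kappa=1-3\eta/2$ and has zero gradient. For $z<1+\eta$, the function $h$ is $C^1$ and

$$\nabla\Phi(s,z)=\kappa'\big(1-e^{-s}h(z)\big)\,e^{-s}\,\big(h(z),-h'(z)\big).$$

Each factor lies in $[0,1]$, is nonincreasing in both variables, and is $\mathcal O(1/\eta)$-Lipschitz. This proves the first sentence.

If $z\le\eta$, then $h(z)=-h'(z)=e^{-z}$, so the values and gradients agree. If $s+z\ge M$, then $h(z)\le e^{-z}$ shows that both arguments of $\kappa$ are at least $1-\eta$. Both functions then take the value $\max\kappa$ and have zero gradient. ∎

### 5.5 Proof of Theorem 2

Assume first that $\gamma>1$. Define $\lambda_1\in(0,1/2)$ and $c_1>0$ by

$$\Big(\frac{2M\lambda_1}{\eta}\Big)^{\eta/2}=\frac{\eta}{80K},\qquad \frac{480c_1^2}{\eta^2\theta_0}=\lambda_1.$$

Choose $c\le\min\{c_1,\theta_0/2\}$ so small that $1\le r\le cd$ implies

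$$r\log_2(ed/r)+K+1\le c_1\sqrt{rd}. \tag{9}$$

This is possible because the left side, divided by $\sqrt{rd}$, tends to zero with $r/d$.

**The instance.** Put $\theta=2r/d$ and draw $X\sim\mu_\theta^{\otimes d}$. Let $X_j\subseteq[d]$ be row $j$, and let $O=\bigcap_jX_j$ be the set of all-ones columns. With $\pi$ from Eq. (3), define

$$f^{(j)}(x)=K\pi_j\,\Phi\Big(\frac{x(X_j\setminus O)}r,\frac{x(O)}r\Big),\qquad \tilde f^{(j)}(x)=K\pi_j\,\kappa\big(1-e^{-x(X_j)/r}\big).$$

By Lemma 4, the $f^{(j)}$ satisfy Assumption 2 in the $\ell_1$ norm with $R=r$ and $LR^2=\mathcal O(K/\eta)$. After decreasing $c$, this is at most $1/c$. We always have $f\le1$. If $|O|\ge r$, the indicator of any $r$ elements of $O$ attains $\mathrm{OPT}=1-3\eta/2$.

The surrogate $\tilde f^{(j)}$ depends only on row $j$. Call a query $(j,x)$ *exposing* if

$$x(X_j)\le Mr\qquad\text{and}\qquad x(O)>\eta r.$$

By Lemma 4, $f^{(j)}$ and $\tilde f^{(j)}$ give the same answer to every other query.

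Run the protocol on the surrogates. Count each worker's output as one more query, made to any function in its view. Let $\mathcal B$ be the event that this run contains an exposing query. Outside $\mathcal B$, induction on the steps shows that the true and surrogate runs coincide.

**Exposing queries are rare.** Fix a worker $k$ and an index $\ell\le2^r+1$. Let $t=\lceil\eta r/2\rceil\le r$. Consider the following protocol on $X$.

1. The workers simulate the surrogate run. Each needs only the rows in its own view.
2. Worker $k$ takes its $\ell$-th query $(j,x)$. It draws $t$ distinct indices from $X_j$, each with probability proportional to $x_i$ among those not yet drawn, and posts the set. If the query does not exist or the draws are impossible, it posts $\{1,\dots,t\}$.
3. Every worker posts one bit saying whether all the entries it sees in these columns are ones. The protocol accepts if all say yes.

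By Eq. (9), this protocol uses at most $b=\lfloor2c_1\sqrt{rd}\rfloor$ bits, and $b\ge t$. The views cover $[K]$, so it accepts exactly when the posted set lies in $O$.

Every accepted matrix has at least $t$ all-ones columns, each of mass $\theta$. Hence the acceptance polynomial $P$ has no terms of degree below $t$. At $\theta=2r/d$, the parameter of Lemma 3 satisfies

$$\lambda\le\frac{15\cdot4c_1^2rd\cdot(2r/d)}{(\eta r/2)^2\,\theta_0}=\lambda_1.$$

The acceptance probability is therefore at most $4\lambda_1^t$.

Suppose the chosen query is exposing. Before any draw, the earlier draws have removed mass at most $t-1<\eta r/2$. So mass more than $\eta r/2$ remains in $O$, out of at most $Mr$ in $X_j$. Each draw thus lands in $O$ with probability at least $\eta/(2M)$. It follows that the query is exposing with probability at most $4(2M\lambda_1/\eta)^t$. A union bound over $k$ and $\ell$ gives

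$$\Pr[\mathcal B]\le4K(2^r+1)\Big(\frac{\eta}{80K}\Big)^r\le\frac\eta5.$$

The size of $O$ is binomial with mean $2r$. The Chernoff bound gives $\Pr[|O|\ge r]\ge1-e^{-r/4}>1/5$, and so

$$\Pr\big[\mathcal B\;\big|\;|O|\ge r\big]\le\eta. \tag{10}$$

**The value of the output.** A feasible point always has $x(X_j)\le Mr$. Outside $\mathcal B$, every output therefore satisfies $x(O)\le\eta r$, and so does every point $x$ in their convex hull.

Each column outside $O$ is contained in a view, so it has $\pi$-weight at most $1/\gamma$ by Eq. (3). Thus

$$\sum_j\pi_j\,x(X_j)=\sum_ix_i\,\pi(X^i)\le\frac r\gamma+\eta r.$$

Using Lemma 4, the bound $\kappa(y)\le y$ and Jensen's inequality,

$$f(x)\le\sum_j\pi_j\big(1-e^{-x(X_j)/r}\big)\le1-e^{-1/\gamma-\eta}\le1-e^{-1/\gamma}+\eta.$$

By Eq. (10), the expected value of the protocol given $|O|\ge r$ is at most $1-e^{-1/\gamma}+2\eta$. Some fixed $X$ with $|O|\ge r$ satisfies the same bound. Since $\epsilon=5\eta$ and $\mathrm{OPT}=1-3\eta/2$, this bound is at most $(1-e^{-1/\gamma}+\epsilon)\mathrm{OPT}$.

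**The case $\gamma=1$.** This is the classical query bound, and the same functions prove it. Take $X_j=[d]$ for all $j$, and put each index in $O$ independently with probability $\theta=2r/d$. The surrogate run is independent of $O$. The drawn set therefore lies in $O$ with probability $\theta^t$, which is at most $\lambda_1^t$ when $2c\le\lambda_1$. The rest of the argument is unchanged. ∎

### 5.6 Proof of Corollary 1

Let $S^*$ be optimal, and start from $S=\emptyset$. In each of $r$ steps, draw $k\sim p^*$. Worker $k$ posts the item with the largest marginal gain for $\sum_{j\in\mathcal N_k}f^{(j)}$, and this item is added to $S$. Marginal gains are nonnegative, so by Eq. (3) the expected gain in $f$ is at least

$$\frac1{\gamma r}\sum_{i\in S^*}\big(f(S\cup\{i\})-f(S)\big)\ge\frac{\mathrm{OPT}-f(S)}{\gamma r}.$$

Iterating gives the ratio $1-e^{-1/\gamma}$. With unlimited queries, a single worker $k\sim p^*$ posts an exact maximizer of $\sum_{j\in\mathcal N_k}f^{(j)}$. By Eq. (3), this gives the ratio $1/\gamma$.

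For the first lower bound, restrict the functions of Section 5.5 to $\{0,1\}^d$. They are monotone submodular and keep their optimal value, so the same proof applies.

For the second, use the linear functions $f^{(j)}(x)=K\pi_jx(X_j)/r$. Each depends only on its own row, so no surrogates are needed and the union bound runs over the $K$ outputs alone. Given $|O|\ge r$, we have $\mathrm{OPT}=1$, while the expected value is at most $1/\gamma+2\eta$. ∎

## 6 Examples

Table 2 evaluates the optimal ratio on standard networks. In the first row, one worker sees every function. In the other rows, uniform $p^*$ and $\pi$ certify the value of $\gamma$.

| Network | $\gamma$ | Optimal ratio |
|---|---|---|
| Complete graph or star | $1$ | $1-1/e\approx0.632$ |
| Ring with 8 workers | $8/3$ | $\approx0.313$ |
| $m$-regular graph | $K/(m+1)$ | $1-e^{-(m+1)/K}$ |
| Ring with $h$-hop views, $2h+1\le K$ | $K/(2h+1)$ | $1-e^{-(2h+1)/K}$ |
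| No gradient sharing | $K$ | $1-e^{-1/K}$ |

Table 2: The optimal ratio on several networks.

Theorem 2 needs a large dimension because it covers all protocols. For DeSVRFW-gp itself, small instances show the loss for every $T$. Both examples use exact gradients and the set $\Omega_1$ with coordinates $x_0,\dots,x_K$.

On an $m$-regular graph, fix a small $\eta>0$ and take

$$f^{(j)}(x)=1-\big(1-(1-\eta)x_0\big)e^{-x(\mathcal N_j)}.$$

While all local iterates have $x_0=0$, every $j\in\mathcal N_k$ has $\partial_kf^{(j)}>\partial_0f^{(j)}$. So no worker ever selects coordinate $0$, whatever $W$ is. Jensen's inequality gives $f(\bar x_{T+1})\le1-e^{-(m+1)/K}$, whereas $\mathrm{OPT}\ge1-\eta$. The non-vanishing error in the bound of [Gao *et al.*, 2021] thus reflects a real loss, and Remark 1 is tight on regular graphs.

On a star with $K\ge3$ workers, give the center the zero function and give leaf $k$ the function $x_0+2x_k$. Under the weights of that paper, each leaf selects its own coordinate, and the ratio is $3/K$. Reweighted gossip gives the whole step to the center and finds the optimum.

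## 7 Conclusions

When gradients travel one hop and little else is relayed, the optimal ratio for decentralized monotone DR-submodular maximization is $1-e^{-1/\gamma}$. Reweighted gossip attains it on every network. Unless some worker is adjacent to all the others, a query-efficient method must relay polynomially many bits in $d$ to reach $1-1/e$.

Two quantitative questions remain open. We have not determined whether exceeding the threshold costs closer to $\sqrt{rd}$ or to $d$ bits. Also, our constant $c$ comes from $K$ rounds of doubling and decays very quickly with $K$, so networks that grow with the dimension need a finer argument.
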